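# The Capacitated Arc Routing Problem: A Lower Bound with Worst-Case Ratio 3/2 + ε for Bounded Numbers of Vehicles and Components

Claude

*Autonomous unpublished manuscript*

We study lower bounds for the Capacitated Arc Routing Problem (CARP) with arbitrary loads and an unlimited fleet. We assume that the total load is at most a fixed multiple of the vehicle capacity and that the required edges form a bounded number of components. For every fixed $\varepsilon>0$, we obtain in polynomial time a bound that is at least as good as the matching bounds LB1 and LB2 of Benavent, Campos, Corberán, and Mota, and that is within a factor $3/2+\varepsilon$ of the optimum. Unless P = NP, the constant $3/2$ cannot be reduced. The same bound is within a factor $1+\varepsilon$ of the cost of a set of routes whose loads exceed the capacity by a factor of at most $1+\varepsilon$. The method combines minimum cost perfect matchings with dynamic programming over small edge cutsets. Its interest is theoretical, since the degree of the polynomial is very large.

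## INTRODUCTION

In the CARP, vehicles of capacity $Q$ leave a depot and service the loaded edges of a graph at minimum total cost. Golden and Wong [9] showed that even approximating the optimum within a factor smaller than $3/2$ is NP-hard. Lower bounds are therefore needed to judge the solutions produced by heuristics.

The classical bounds count the vehicles that must cross some edge cutsets, and most of them correct the degrees of the vertices with a matching [2, 9, 12, 15]. Benavent et al. [5] combined these ideas in their bounds LB1 and LB2, and further refinements appear in [1, 16]. Cutting planes [4] and column generation [3] give better values in practice. For the bounds that can be computed in polynomial time, however, the known worst-case guarantees are far from $3/2$.

This article closes that gap when two quantities are bounded: $K_0$, the number of vehicles implied by the total load, and $p$, the number of components of the required graph. The instances tested in [5] have $p=1$ and $K_0\le10$. Write $z^*(Q)$ for the optimal cost. For fixed $K_0$, $p$, and $\varepsilon$, we compute in polynomial time a bound LB5 such that

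$$\mathrm{LB1}\le \mathrm{LB2}\le \mathrm{LB5}\le z^*(Q)\le\left(\tfrac32+\varepsilon\right)\mathrm{LB5},\qquad z^*((1+\varepsilon)Q)\le(1+\varepsilon)\,\mathrm{LB5}.$$

On the same class of instances, the ratio $z^*/\mathrm{LB2}$ can be as large as $K_0$.

The closest earlier technique is the reduction of the path version of the Traveling Salesman Problem to the tour version by Traub, Vygen, and Zenklusen [13]. We take from it the following scheme: either the terminals of a subproblem can be joined cheaply, or a laminar family of cutsets with few crossings accounts for a fixed fraction of its cost. The cutsets are the usual moats of [8], and the use of matchings for postman problems is due to Edmonds and Johnson [7]. What we add is the treatment of several vehicles and their loads, and the removal of all overloads by one extra vehicle at about half the cost of the solution.

Section 1 fixes the notation and Section 2 reviews the existing bounds. Section 3 defines LB5 and proves its validity. Section 4 contains the worst-case analysis, and Section 5 some final comments.

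## 1. PROBLEM DEFINITION AND NOTATION

Let $G=(V,E)$ be a connected undirected graph with depot 1. Each edge has a load $0\le q_e\le Q$ and a traversing cost $c_e\ge0$. The edges with $q_e>0$ are *required*. They form the set $E_R$, with $m=|E_R|$, and have servicing costs $c'_e\ge c_e$. A solution is a set of closed walks through the depot, called routes, in which every required edge is serviced once and no route services more than $Q$ units of load. Costs are integers, and we leave aside the trivial case $z^*=0$.

Let $V_R$ consist of the depot and the ends of the required edges, and let $p$ be the number of components of $G_R=(V_R,E_R)$. Let $C_T$ be the total servicing cost, $Q_T$ the total load, $K_0=\lceil Q_T/Q\rceil$, and $s_{uv}$ the shortest path distance in $G$. Two routes with joint load at most $Q$ can be concatenated. Hence, some optimal solution has exactly $K=2K_0$ routes, if empty routes are allowed.

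We describe routes by multigraphs on $V_R$ with two kinds of edges. A *service edge* is a required edge $e$, with cost $c'_e$. A *link* $uv$ is a shortest path traveled without servicing, with cost $s_{uv}$. In both cases, an edge with ends $u,v$ costs at least $s_{uv}$. We write $c(X)$ for the cost of a multigraph $X$, $V(X)$ for the set of ends of its edges, and $X+X'$ for the union with multiplicities. Loops and paths of length zero are allowed.

A multigraph $X$ *realizes* a multigraph $R$ if:

(1) $X$ and $R$ have the same vertices of odd degree.
(2) The two ends of each edge of $R$ are joined by a path in $X$.
(3) Each edge of $X$ is joined by a path in $X$ to a vertex of $V(R)$.

For instance, replacing each edge of $R$ by a walk with the same ends produces a multigraph that realizes $R$.

**Lemma 1.** If $X$ realizes $R$ and $X'$ realizes $R'$, then $X+X'$ realizes $R+R'$. If $X$ realizes $R'$ and $R'$ realizes $R$, then $X$ realizes $R$.

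*Proof.* The first statement is immediate. For the second, condition (1) is transitive. Vertices connected in $R'$ are also connected in $X$, which gives (2). Each edge of $X$ is joined in $X$ to a vertex of $V(R')$, and that vertex is joined in $R'$, hence in $X$, to $V(R)$. This gives (3). ■

## 2. EXISTING LOWER BOUNDS

Bound LB1 of [5] adds to $C_T$ the cost of a Minimum Cost Perfect Matching (MCPM). The matching is defined on the odd vertices of $G_R$, on copies of the depot, and on copies of the vertices closest to it. It accounts for parity and for the $2K_0$ edges that must meet the depot. Bound LB2, which dominates LB1, repeats this construction on the successive cutsets of a breadth-first search from the depot. Wøhlk [16] uses a richer sequence of cutsets.

**Example.** Take $k\ge1$ and $Q=2k+11$. The required graph consists of $k$ triangles through the depot, with edges of cost 0 and load 1, and of a cycle $1,x_0,\ldots,x_k,1$. The two edges of this cycle at the depot have cost 1 and load 1. Its other $k$ edges have cost 0 and load $Q-5$. Servicing and traversing costs are equal, and all remaining pairs of vertices are joined by nonrequired edges of cost 2.

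Here $p=1$ and $K_0=k$. There are no odd vertices, the depot has degree $2k+2$ in $G_R$, and the search examines only the cutset of the depot. Thus, $\mathrm{LB1}=\mathrm{LB2}=C_T=2$. The $k$ edges of load $Q-5$ need different vehicles, so $z^*\ge2k$.

Every approximation algorithm also yields a lower bound, obtained by dividing its value by its ratio. Jansen [10] gave a ratio of about $7/2$. Zhao and Xiao [17] recently reported $2+\ln2+\varepsilon$ for general loads and 2 for unit loads, and Wang [14] obtained about $5/2$ for the corresponding node routing problem. These results hold for all $K_0$ and $p$. The parameter $p$ is used in [6] for mixed and windy graphs, and the ratio $3/2+\varepsilon$ is known for node routing on trees [11]. For general graphs and loads, we know of no earlier ratio below 2 that holds for every fixed $K_0$, even when $p=1$.

## 3. A LOWER BOUND BASED ON MATCHINGS AND SMALL CUTSETS

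Fix $0<\varepsilon\le1$. The following constants depend only on $K_0$, $p$, and $\varepsilon$:

$$N=\lceil14K/\varepsilon\rceil,\quad f=N+2K^2,\quad r=K+N+f,\quad \theta=\frac1{8K^2N},\quad L=8N,$$

$$\beta=2r+p+f+3/\theta+3,\qquad b_0=0,\qquad b_{i+1}=b_i+L(3b_i+\beta+1),\qquad b=b_L+r .$$

We describe a test that accepts or rejects a trial value $Z>0$. The bound will be obtained from the least accepted value.

### 3.1. Outlines

Let $\Delta=Z/N$ and

$$F=\{e\in E_R:\ c'_e>\Delta\ \text{ or }\ q_e>Q/(2K)\}.$$

If $|F|>f$, reject $Z$. Otherwise, let $E'=E_R\setminus F$, and let $E'(W)$ be the set of edges of $E'$ with both ends in $W$.

An *outline* consists of a partition of $F$ into possibly empty sets $F_1,\ldots,F_K$ and of nonempty multigraphs $P_1,\ldots,P_K$ on $V_R$ with at most $r$ edges in total. Each $F_j+P_j$ must be connected, have even degrees, and contain the depot. An edge of $P_j$ stands for a part of route $j$ that is still to be chosen.

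An edge of $E'$ is *near* vehicle $j$ if one of its ends is at distance at most $2\Delta$ from $V(P_j)$. It is *private* to $j$ if $j$ is the only such vehicle, and *shared* if there are at least two. The *shared load* of a set of edges is the total load of its shared service edges. Let $Q_j$ be $Q$ minus the load of $F_j$ and of the edges private to $j$. Outlines with some $Q_j<0$ are discarded.

Only shared loads will be rounded. Put

$$\sigma_j=\frac{Q_j}{4Nm},\qquad \langle x\rangle_j=\lfloor x/\sigma_j\rfloor,\qquad M=(4N+1)m .$$

If $Q_j=0$, set $\langle0\rangle_j=0$ and $\langle x\rangle_j=\infty$ for $x>0$.

### 3.2. The Matching Step

Fix an outline. A *pattern* on $W\subseteq V_R$ is a list $R=(R_1,\ldots,R_K)$ of multigraphs on $W$, not all empty. Vehicle $j$ is *active* if $R_j$ is nonempty. In the following procedure, ties are broken by a fixed rule.

**Procedure MATCH$(W,R)$**

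*Step 1.* Compute an MCPM, with costs $s$, on the odd vertices of $E'(W)+R_1+\cdots+R_K$. Let $H$ consist of the service edges $E'(W)$ and the links of this matching. Put $\mu(W,R)=c(H)$.

*Step 2.* Let $U_0$ consist of the vertices of all the sets $V(R_j)$, one vertex of each component of $(W,E'(W))$, and two vertices of $W$ at maximum distance. Shrink $U_0$ to a single vertex and take an Euler tour of $H$ that starts there.

*Step 3.* Let $w$ be the shared load of $E'(W)$. A shared edge is *heavy* if its load exceeds $\theta w$. Divide the tour into consecutive *blocks*. Each heavy edge is a block by itself. Any other block is *light*, and ends as soon as its shared load exceeds $\theta w$, the next edge is heavy, or the tour ends.

*Step 4.* Let $U$ consist of $U_0$ and the ends of the blocks. Compute a minimum spanning tree on $U$ with costs $s$, and let $\tau(W,R)$ be its cost.

The Euler tour exists because $U_0$ contains the odd vertices of $H$ and meets all its components. There are at most $3/\theta+1$ blocks, and each light block has shared load at most $2\theta w$. When the shrinking is undone, each block becomes a union of walks with ends in $U$. Finally, the diameter of $W$ is at most $\tau(W,R)$.

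### 3.3. Bound LB5

Let $\mathcal W$ be the family of nonempty sets $W\subseteq V_R$ whose cutset contains at most $b$ edges of $E'$. A *state* is a triple $(W,R,\lambda)$, where $W\in\mathcal W$, $R$ is a pattern on $W$ with at most $b$ edges, and $\lambda\in\{0,\ldots,M\}^K$. In increasing order of $|W|$, define $\varphi(W,R,\lambda)$ as the least value offered by the following two rules, or $\infty$ if neither offers one.

**Rule A.** Suppose that every edge of $E'(W)$ is near every active vehicle. Suppose also that the blocks of MATCH$(W,R)$ can be assigned to the active vehicles so that the resulting shared loads $x_j$ satisfy $\langle x_j\rangle_j=\lambda_j$ for all $j$. The value offered is

$$\mu(W,R)+2K\tau(W,R).$$

**Rule B.** Take two states $(W^1,R^1,\lambda^1)$ and $(W^2,R^2,\lambda^2)$ such that $W^1,W^2$ partition $W$. Take multigraphs $Y_1,\ldots,Y_K$, with at most $b$ edges in total, formed by links and edges of $E'$ between $W^1$ and $W^2$. Require that:

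- each edge of $E'$ between $W^1$ and $W^2$ occurs exactly once as a service edge, and is near the vehicle that receives it;
- $R^1_j+R^2_j+Y_j$ realizes $R_j$ for each $j$;
- $\lambda_j=\lambda^1_j+\lambda^2_j+\langle y_j\rangle_j$ for each $j$, where $y_j$ is the shared load of $Y_j$.

The value offered is

$$\varphi(W^1,R^1,\lambda^1)+\varphi(W^2,R^2,\lambda^2)+\sum_jc(Y_j).$$

The trial value $Z$ is *accepted* if $c(F)+\varphi(V_R,P,\lambda)\le Z$ for some outline and some $\lambda$, where $P=(P_1,\ldots,P_K)$. Let $Z^*$ be the least accepted value among $(1+1/N)^t$, $t=0,1,\ldots$, and define

$$\mathrm{LB5}=\max\{\mathrm{LB2},\ (1-3K/N)Z^*\}.$$

Dominance over LB1 and LB2 holds by definition, and any other valid bound could be included in the maximum. All the guarantees below come from the second term.

**Theorem 1.** LB5 is a lower bound for the CARP. For fixed $K_0$, $p$, and $\varepsilon$, it can be computed in polynomial time.

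*Proof.* We show in (a)–(c) that every $Z\ge z^*/(1-2K/N)$ is accepted, and conclude in (d). Fix such a $Z$ and an optimal solution with $K$ routes.

**(a) The outline.**

Fewer than $N$ required edges have $c'_e>\Delta$, and fewer than $2K^2$ have $q_e>Q/(2K)$. Hence, $|F|\le f$. Let $F_j$ be the set of edges of $F$ serviced by route $j$.

Deleting $F$ from the routes leaves $K+|F|$ walks, possibly of length zero. Scan each of them and cut it whenever the cost accumulated since the last cut exceeds $\Delta$. Fewer than $N$ cuts are made, so we obtain at most $r$ *segments*. For each segment of route $j$, put in $P_j$ an edge joining its ends. This gives an outline.

Every vertex on a segment of route $j$ is within distance $\Delta$ of $V(P_j)$. In particular, each edge of $E'$ is near the vehicle that services it. Route $j$ therefore services all the edges private to $j$, and its shared load is at most $Q_j$.

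Let $X^*$ be the multigraph on $V_R$ formed by all the segments, so that $c(X^*)=z^*-c(F)\le Z$. For nonempty $W\subseteq V_R$, let $X^*[W]$ be the induced subgraph and $d^*(W)$ the number of edges of $X^*$ with exactly one end in $W$. Define a pattern $R(W)$ as follows: for every maximal subwalk inside $W$ of a segment of route $j$, put in $R(W)_j$ an edge joining its ends. The pattern is not empty, because every vertex of $V_R$ lies on a segment. Moreover, $R(V_R)=P$.

Each of these subwalks starts a segment or follows an edge that enters $W$. Thus, $R(W)$ has at most $r+d^*(W)$ edges. The graph $(W,E'(W))$ has at most $p+f+d^*(W)$ components. Write $U(W)$, $\mu(W)$, and $\tau(W)$ for the results of MATCH$(W,R(W))$. Then

$$|U(W)|\le3d^*(W)+\beta. \tag{4}$$

**(b) A hierarchy of small cutsets.**

We construct successively finer partitions $\mathcal P_0,\ldots,\mathcal P_L$ of $V_R$ with two properties. First, $X^*[W]$ is connected for each $W\in\mathcal P_i$. Second, $\mathcal P_i$ can be obtained from $V_R$ by repeatedly splitting a set into two, in such a way that every set that occurs has $d^*\le b_i$.

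The components of $X^*$, including isolated vertices, form $\mathcal P_0$. Now let $W\in\mathcal P_i$. For $t>0$, join two vertices of $U(W)$ when their distance is less than $2t$, and let $\kappa(t)$ be the number of components obtained. Kruskal's algorithm gives

$$\tau(W)=2\int_0^\infty(\kappa(t)-1)\,dt .$$

When $\kappa(t)\ge2$, each component $C$ defines a *moat*

$$S(C,t)=\{v\in W:\ s_{va}<t\text{ for some }a\in C\}.$$

Moats with the same $t$ are disjoint, and they only grow and merge as $t$ increases. Hence, they form a laminar family of nonempty proper subsets of $W$, each meeting $U(W)$. Measure a collection of pairs $(C,t)$ by counting them for each $t$ and integrating over $t$. The total measure of the moats is at least $\tau(W)/2$.

Let $u,v\in W$, and let $a$ be a vertex of $U(W)$ closest to $u$. If $S(C,t)$ contains $u$ but not $v$, then $a\in C$ and $s_{ua}<t\le s_{va}$. These values of $t$ lie in an interval of length at most $s_{uv}$. By symmetry, the moats crossed by an edge $uv$ have measure at most $2s_{uv}$.

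Call a moat *thin* if at most $L$ edges of $X^*[W]$ cross it. The other moats have measure at most $2c(X^*[W])/L$. Let $D(W)$ be the set of edges of $X^*[W]$ that cross some thin moat. Every moat is crossed, because $X^*[W]$ is connected, so the thin moats have measure at most $2c(D(W))$. Therefore,

$$\tau(W)\le4c(D(W))+4c(X^*[W])/L. \tag{5}$$

Consider the laminar family formed by $W$ and the distinct thin moats. The *children* of a member $S$ are its maximal proper subsets in this family. There are at most $|U(W)|$ of them. Starting with $S=W$, divide $S$ into its children and the components of the subgraph of $X^*$ induced by the rest of $S$. Then treat each child in the same way. The components obtained, over all $W\in\mathcal P_i$, form $\mathcal P_{i+1}$.

An edge of $X^*$ that leaves a union of parts of $S$ either leaves $W$, or lies in $X^*[W]$ and crosses $S$ or one of its children. By (4), any such union has

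$$d^*\le b_i+L(1+|U(W)|)\le b_{i+1}.$$

The parts of $S$ can thus be split off one at a time, and both properties hold for $\mathcal P_{i+1}$.

The edges of $D(W)$ lie inside a member of $\mathcal P_i$ but join different members of $\mathcal P_{i+1}$. The sets $D(W)$ of all levels are therefore disjoint. Summing (5), we get

$$\sum_{i=0}^{L-1}\sum_{W\in\mathcal P_i}\tau(W)\le8c(X^*)\le8Z .$$

Since $L=8N$, one of these partitions, say $\mathcal P$, satisfies

$$\sum_{W\in\mathcal P}\tau(W)\le\Delta. \tag{6}$$

**(c) Applying the rules.**

Let $W\in\mathcal P$. By (6), its diameter is at most $\Delta$. Each active vehicle $j$ visits a vertex of $W$ that is within distance $\Delta$ of $V(P_j)$. Every edge of $E'(W)$ is therefore near every active vehicle, as Rule A requires.

The links of $X^*[W]$ have odd degree exactly at the vertices matched in Step 1. They contain edge-disjoint paths that pair those vertices, so

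$$\mu(W)\le c(X^*[W]). \tag{7}$$

Let $w_j$ be the shared load of route $j$ in $E'(W)$, and let $k$ be an active vehicle with largest $w_k$. Then $w_k\ge w/K$. Assign each heavy edge to the vehicle that services it in the optimal solution. To each active vehicle $j\ne k$ in turn, add light blocks until no remaining block fits within the limit $w_j$. Give the rest to $k$.

If no light block is left for $k$, it receives at most $w_k$. Otherwise, every other active vehicle $j$ has received at least $w_j-2\theta w$, so $k$ receives at most $w_k+2K\theta w\le(1+2K^2\theta)w_k$. In both cases, the assigned loads satisfy

$$x_j\le\left(1+\frac1{4N}\right)w_j\quad\text{for all }j. \tag{8}$$

Apply Rule A with these assignments. Then apply Rule B along the splits that lead from $V_R$ to $\mathcal P$, in reverse order. At each split, use the patterns $R(W)$, $R(W^1)$, and $R(W^2)$, and let $Y_j$ consist of the edges of the segments of route $j$ between $W^1$ and $W^2$.

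All the size limits hold, because every set involved has $d^*\le b_L$. The multigraph $R(W^1)_j+R(W^2)_j+Y_j$ realizes $R(W)_j$, since it arises by replacing edges with walks. By (8), the rounded loads of vehicle $j$ add up to at most $(1+1/(4N))Q_j/\sigma_j=M$, or to 0 if $Q_j=0$. By (6) and (7), the final state satisfies

$$c(F)+\varphi(V_R,P,\lambda)\le c(F)+c(X^*)+2K\Delta=z^*+\frac{2K}NZ\le Z .$$

Thus, $Z$ is accepted.

**(d) Conclusion.**

Since $z^*\ge1$, it follows that $Z^*\le(1+1/N)z^*/(1-2K/N)$. Hence, $(1-3K/N)Z^*\le z^*$. The validity of LB2 is a result of [5].

The number of trial values is polynomial in the input size, and so is the number of outlines. A set in $\mathcal W$ is determined by deleting at most $b$ edges from $(V_R,E')$ and choosing a union of the at most $p+f+b$ resulting components. Thus, $\mathcal W$ can be listed in polynomial time. Since $K$ and $b$ are constants and $M=O(m)$, there are polynomially many states and choices in Rule B. Rule A needs one MCPM and a constant number of block assignments. ■

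## 4. WORST-CASE BEHAVIOR

### 4.1. Routes with a Small Overload

**Lemma 2.** If $Z$ is accepted with a given outline, one can construct $K$ closed walks through the depot, of total cost at most $Z$, that service every required edge once. Walk $j$ visits all of $V(P_j)$. It services $F_j$, the edges private to $j$, and shared edges of total load at most $(1+1/(2N))Q_j$.

*Proof.* We show by induction that every state with finite value $\varphi(W,R,\lambda)$ has multigraphs $X_1,\ldots,X_K$, of total cost at most that value, such that:

- $X_j$ realizes $R_j$;
- the service edges are those of $E'(W)$, each occurring once and in a vehicle that it is near;
- the shared load of $X_j$ is at most $(\lambda_j+|E'(W)|)\sigma_j$.

For Rule A, give each active vehicle its blocks and the spanning tree of Step 4, taken as links. The resulting multigraph is connected, and its odd vertices lie in $U$, as do those of $R_j$. A tree on $U$ has a subgraph with any prescribed even subset of $U$ as its odd vertices. Adding a second copy of such a subgraph gives $X_j$ the same odd vertices as $R_j$. The total cost is at most $\mu(W,R)+2K\tau(W,R)$.

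For Rule B, add $Y_j$ to the multigraphs of the two smaller states and use Lemma 1. Under either rule, the new rounding loses at most $\sigma_j$, and loses nothing when no service edge is introduced. This completes the induction.

At the final state, $F_j+X_j$ realizes $F_j+P_j$. It is therefore even, and it connects all its edges and all of $V(P_j)$ to the depot. Take an Euler tour. A private edge can only be serviced by its own vehicle, and the shared load is at most $(M+m)\sigma_j=(1+1/(2N))Q_j$. ■

**Theorem 2.** For fixed $K_0$, $p$, and $\varepsilon$, one can construct in polynomial time routes that service all required edges, with loads at most $(1+\varepsilon)Q$ and total cost at most $(1+\varepsilon)\mathrm{LB5}$.

*Proof.* Apply Lemma 2 to $Z^*$. Since $K/N\le\varepsilon/14$, we have $1/(2N)\le\varepsilon$ and $Z^*\le\mathrm{LB5}/(1-3K/N)\le(1+\varepsilon)\mathrm{LB5}$. ■

### 4.2. Feasible Routes

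An overload can always be removed by giving up shared edges, and these lie close to two different routes. The next lemma shows that such places can be visited at half the cost.

**Lemma 3.** Let $\Gamma_1,\ldots,\Gamma_K$ be closed walks through the depot, and let $J\subseteq\{1,\ldots,K\}$. For each $j\in J$, let $v_j$ be a vertex on both $\Gamma_j$ and $\Gamma_{i(j)}$, where $i(j)\ne j$. Then there is a closed walk through the depot and all the $v_j$ with cost at most $\frac12\sum_jc(\Gamma_j)$.

*Proof.* We divide the edges of the walks into red and blue closed walks through the depot, so that both colors visit every $v_j$. The cheaper color then gives the result.

Consider the digraph with arcs $j\to i(j)$ for $j\in J$. Its directed cycles are disjoint. Color $\Gamma_j$ red for each $j\notin J$.

Take a directed cycle, numbered $1\to2\to\cdots\to h\to1$, and put $v_0=v_h$. Reversing $\Gamma_j$ if necessary, write it as $A_jB_jC_j$, where $A_j$ goes from the depot to $v_{j-1}$, $B_j$ from $v_{j-1}$ to $v_j$, and $C_j$ from $v_j$ to the depot. Color the closed walk

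$$A_2B_2B_3\cdots B_hC_h$$

red. Color blue the closed walks $\Gamma_1$ and $A_{j+1}C_j$, for $2\le j\le h-1$. Every piece is used once, and both colors visit $v_1,\ldots,v_h$.

The remaining indices can be processed so that $\Gamma_{i(j)}$ is colored before $\Gamma_j$. At that moment, $v_j$ lies on a closed walk of one color. Give all of $\Gamma_j$ the other color. ■

**Theorem 3.** For fixed $K_0$, $p$, and $\varepsilon$, one can construct in polynomial time a feasible solution of cost at most $(3/2+\varepsilon)\mathrm{LB5}$. In particular, $z^*\le(3/2+\varepsilon)\mathrm{LB5}$.

*Proof.* Take the walks of Lemma 2 for $Z=Z^*$, and let $J$ be the set of vehicles with load greater than $Q$. For $j\in J$, the shared load exceeds $Q_j$, and the overload is at most $Q_j/(2N)$.

**(a) Removing the overloads.**

Classify the shared edges of walk $j\in J$ by the cost accumulated before each is reached, using the intervals $[t\Delta,(t+1)\Delta)$ for $t=0,\ldots,N$. Some class has load greater than $Q_j/(N+1)\ge Q_j/(2N)$. Shared edges cost at most $\Delta$, so this class lies on a subwalk of cost at most $2\Delta$.

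Replace the edges of this class by links, one at a time, until the load is at most $Q$. The cost of the walk does not increase. The load removed is at most

$$\frac{Q}{2N}+\frac{Q}{2K}\le\frac QK .$$

Hence, one extra vehicle can carry all the edges removed from all the walks.

**(b) The extra vehicle.**

For $j\in J$, choose a removed edge. It is shared, so one of its ends $v_j$ is within distance $2\Delta$ of $V(P_{i(j)})$ for some $i(j)\ne j$. Walk $i(j)$ visits all of $V(P_{i(j)})$, so a detour of cost at most $4\Delta$ would take it through $v_j$.

Apply Lemma 3 to copies of the walks with these detours, traveled without servicing. We obtain a closed walk through the depot and all the $v_j$ with cost at most $Z/2+2K\Delta$. At each $v_j$, attach a closed walk of cost at most $4\Delta$ that services the edges removed from walk $j$. It consists of the subwalk found in (a) and a link between its ends.

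The resulting solution is feasible, and its cost is at most

$$Z+\frac Z2+6K\Delta\le\frac{3/2+6K/N}{1-3K/N}\,\mathrm{LB5}\le\left(\frac32+\varepsilon\right)\mathrm{LB5},$$

where the last step uses $K/N\le\varepsilon/14$ and $\varepsilon\le1$. ■

### 4.3. The Constant 3/2

The following argument is that of Golden and Wong [9]. We include it to check that it applies within our class of instances.

**Theorem 4.** Let $\rho<3/2$. Unless P = NP, no polynomially computable lower bound LB satisfies $z^*\le\rho\,\mathrm{LB}$ on all instances with $K_0=2$ and $p=1$.

*Proof.* Let $a_1,\ldots,a_n$ be positive integers with sum $2Q$, none greater than $Q$. Join the depot to a vertex $v$ by an edge of cost 1 and load $a_1$. Attach to $v$ pendant edges of cost 0 and loads $a_2,\ldots,a_n$. Servicing and traversing costs are equal.

Any nonempty set of edges of load at most $Q$ can be serviced at cost 2, and no less. Thus, $z^*=4$ if the integers can be divided into two sets of equal sum, and $z^*\ge6$ otherwise. In the first case $\mathrm{LB}\le4$, and in the second $\mathrm{LB}\ge6/\rho>4$. The bound would therefore decide the Partition problem. ■

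## 5. FINAL COMMENTS

For fixed $K_0$ and $p$, Theorems 3 and 4 determine, up to $\varepsilon$, the best worst-case ratio of a polynomial-time lower bound whenever $K_0\ge2$ is allowed and P ≠ NP. Theorem 2 shows where the remaining gap comes from: LB5 can be far from the optimum only when a small increase in capacity produces a large decrease in cost. On the example of Section 2, LB5 is at least $2K_0/(3/2+\varepsilon)$, whereas LB1 and LB2 equal 2.

The exponent of the running time is $p\,(2K_0/\varepsilon)^{O(K_0/\varepsilon)}$. For this reason we report no computational results, and we do not propose LB5 as a practical replacement for the methods of [3, 4]. When $K_0$ or $p$ is part of the input, the inequalities proved here remain valid, but the procedure is no longer polynomial. We leave open whether the ratio $3/2+\varepsilon$ can be reached in polynomial time in that case.

## REFERENCES

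[1] A. Amberg and S. Voß, A hierarchical relaxations lower bound for the capacitated arc routing problem. *Proceedings of the 35th Hawaii International Conference on System Sciences* (2002).

[2] A. Assad, W. L. Pearn, and B. Golden, The capacitated Chinese postman problem: Lower bounds and solvable cases. *Am. J. Math. Management Sci.* **7** (1987) 63–88.

[3] E. Bartolini, J.-F. Cordeau, and G. Laporte, Improved lower bounds and exact algorithm for the capacitated arc routing problem. *Math. Programming* **137** (2013) 409–452.

[4] J. M. Belenguer and E. Benavent, A cutting plane algorithm for the capacitated arc routing problem. *Comput. Operations Res.* **30** (2003) 705–728.

[5] E. Benavent, V. Campos, A. Corberán, and E. Mota, The capacitated arc routing problem: Lower bounds. *Networks* **22** (1992) 669–690.

[6] R. van Bevern, C. Komusiewicz, and M. Sorge, A parameterized approximation algorithm for the mixed and windy capacitated arc routing problem: Theory and experiments. arXiv:1506.05620.

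[7] J. Edmonds and E. L. Johnson, Matching, Euler tours and the Chinese postman. *Math. Programming* **5** (1973) 88–124.

[8] M. X. Goemans and D. P. Williamson, A general approximation technique for constrained forest problems. *SIAM J. Comput.* **24** (1995) 296–317.

[9] B. Golden and R. Wong, Capacitated arc routing problems. *Networks* **11** (1981) 305–315.

[10] K. Jansen, Bounds for the general capacitated routing problem. *Networks* **23** (1993) 165–173.

[11] C. Mathieu and H. Zhou, A tight (1.5 + ε)-approximation for unsplittable capacitated vehicle routing on trees. *Proceedings of ICALP* (2023).

[12] W. L. Pearn, New lower bounds for the capacitated arc routing problem. *Networks* **18** (1988) 181–191.

[13] V. Traub, J. Vygen, and R. Zenklusen, Reducing path TSP to TSP. *Proceedings of STOC* (2020) 14–27.

[14] Z. Wang, Improved approximation for unsplittable capacitated vehicle routing using quota trees. arXiv:2610.28501 (2026).

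[15] Zaw Win, Contributions to routing problems. PhD Dissertation, Universität Augsburg (1988).

[16] S. Wøhlk, New lower bound for the capacitated arc routing problem. *Comput. Operations Res.* **33** (2006) 3458–3472.

[17] J. Zhao and M. Xiao, Tight approximations for fixed-order vehicle routing with stochastic demands. arXiv:2610.16802 (2026).
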